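# Exact worst-case rates and inconsistency of cross-validated Legendre copula estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the worst-case accuracy of the data-driven copula estimator of Ngounou Bakam and Pommeret. It integrates a Legendre series estimator of the copula density, whose degree is chosen by least-squares cross-validation. We first take one degree common to the $d$ coordinates. The largest mean Kolmogorov error over all copulas then has exact order $(\log n/n)^{1/3}$ for $d=2$ and $n^{-1/(2d-1)}$ for $d\ge3$. For the mean integrated squared error the exact orders are $(\log n)^2/n$ and $n^{-1/(d-1)}$. The Kolmogorov lower bound persists for the common degree that minimises the true integrated squared error of the density. We then allow one degree per coordinate, and show that the worst-case error no longer tends to zero. For $d=2$ this happens within a class of uniformly bounded densities. For $d\ge3$ the estimator is inconsistent at a fixed copula, whose density is not square integrable but can be taken in $\mathbb L^p$ for any given $p<2$.

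**Keywords** Copula estimators · Copula coefficients · Cross-validation · Lower bounds · Legendre polynomials

## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_d)^T$, $d\ge2$, be a random vector with continuous margins $F_1,\dots,F_d$. By Sklar (1959),
$$\mathbb P(X_1\le x_1,\dots,X_d\le x_d)=C(F_1(x_1),\dots,F_d(x_d))$$
for exactly one distribution function $C$ on $I^d=[0,1]^d$ with uniform margins, the copula of $\mathbf X$. Its density, when there is one, is written $c$.

Nonparametric estimators of $C$ include the empirical copula (Deheuvels, 1979), the Bernstein copula (Sancetta and Satchell, 2004) and the empirical beta copula (Segers et al., 2017). The density has been estimated by wavelets (Autin et al., 2010) and by kernels (Geenens et al., 2017). Ngounou Bakam and Pommeret (2020), cited below as NBP, treat both problems at once. They expand $c$ in Legendre polynomials, select the degree by least-squares cross-validation (LSCV), and integrate. Related expansions are studied by Koudou et al. (2026).

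NBP find by simulation that their copula estimator usually beats the empirical copula. They use a common degree, suggest that separate degrees would do better, and argue that square integrability of $c$ is not needed in practice. Their theory concerns deterministic degrees and gives no rate for the error in $C$.

LSCV goes back to Rudemo (1982) and Bowman (1984). Its optimality for the $\mathbb L^2$ loss on the density was studied by Stone (1984), and for projection estimators by Celisse (2014) and Arlot and Lerasle (2016). Devroye (1989) showed that it can be inconsistent in $\mathbb L^1$ by smoothing too little. Hall et al. (2004) showed that with one parameter per coordinate it can smooth out irrelevant variables. It is also well known that tuning for a density need not suit its integrals. This is the plug-in problem of Bickel and Ritov (2003), and Giné and Nickl (2010) built univariate selection rules that serve both purposes. These works use the observations rather than their ranks. We know of no earlier upper or lower bound for the cross-validated copula estimator of NBP.

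In this paper we obtain the following orders for the largest risk over all copulas, with $d$ fixed. The first row is classical.

| Estimator | Mean Kolmogorov error | Mean integrated squared error |
|---|---|---|
| Empirical copula | $n^{-1/2}$ | $n^{-1}$ |
| Common degree, $d=2$ | $(\log n/n)^{1/3}$ | $(\log n)^2/n$ |
| Common degree, $d\ge3$ | $n^{-1/(2d-1)}$ | $n^{-1/(d-1)}$ |
| Separate degrees, $d\ge2$ | does not tend to $0$ | does not tend to $0$ |

Two mechanisms explain the table. First, Legendre polynomials are large near the corners of the cube. A little mass placed near a corner inflates the cross-validation penalty, and structure elsewhere is then discarded. Second, the penalty grows with the product of the degrees. When some coordinates need very high degrees, another coordinate is left with a bounded degree, even though it is relevant.

Section 2 recalls the estimators. Section 3 treats the common degree and Section 4 separate degrees. Section 5 concludes, and the proofs are collected in the Appendix.

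## 2 Construction of the estimators

Let $Q_m$, $m\ge0$, be the orthonormal Legendre polynomials on $I$, and put $q_m(u)=\int_0^uQ_m$. For $\mathbf m\in\mathbb N^d$ write $Q_{\mathbf m}(\mathbf u)=\prod_jQ_{m_j}(u_j)$, and define $q_{\mathbf m}$ in the same way.

We observe independent copies $\mathbf X_1,\dots,\mathbf X_n$ of $\mathbf X$, with $n\ge16$. Let $R_{ij}$ be the rank of $X_{ij}$ in coordinate $j$, and set
$$\widehat{\mathbf U}_i=\Big(\frac{R_{i1}}n,\dots,\frac{R_{id}}n\Big),\qquad r_{\mathbf m}=\frac1n\sum_{i=1}^nQ_{\mathbf m}(\widehat{\mathbf U}_i).$$
The copula coefficient $\rho_{\mathbf m}=\int Q_{\mathbf m}\,dC$ is estimated by $\widehat\rho_{\mathbf m}=0$ if $\mathbf m$ has exactly one nonzero component, and by $\widehat\rho_{\mathbf m}=r_{\mathbf m}$ otherwise. The estimators of NBP are
$$\widehat c^{[\mathbf N]}=\sum_{\mathbf m\le\mathbf N}\widehat\rho_{\mathbf m}Q_{\mathbf m},\qquad \widehat C^{[\mathbf N]}=\sum_{\mathbf m\le\mathbf N}\widehat\rho_{\mathbf m}q_{\mathbf m}.\tag{1}$$
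Inequalities between vectors are componentwise, and an integer $N$ stands for $(N,\dots,N)$.

The criterion that NBP minimise, given in their Proposition 10, is
$$\widehat{LSCV}(\mathbf N)=\frac1{n^2}\sum_{\mathbf m\le\mathbf N}\Big\{\sum_iQ_{\mathbf m}^2(\widehat{\mathbf U}_i)-\frac{n+1}{n-1}\sum_{i\ne k}Q_{\mathbf m}(\widehat{\mathbf U}_i)Q_{\mathbf m}(\widehat{\mathbf U}_k)\Big\}.\tag{2}$$
It equals $\frac{n+1}{n-1}\Gamma(\mathbf N)$, where
$$\Gamma=\frac{2n}{n+1}D-T,\qquad D(\mathbf N)=\frac1{n^2}\sum_{\mathbf m\le\mathbf N}\sum_iQ^2_{\mathbf m}(\widehat{\mathbf U}_i),\qquad T(\mathbf N)=\sum_{\mathbf m\le\mathbf N}r_{\mathbf m}^2.\tag{3}$$
Thus $D$ acts as a penalty. We denote by $\widehat N$ a minimiser over common degrees $N\in\mathbb N$, and by $\widehat{\mathbf N}$ a minimiser over $\mathbb N^d$.

**Remark 1** Both minimisers exist, by (10) in the Appendix. Our results hold whichever minimiser is chosen.

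## 3 Some properties of the estimator with a common degree

Let $C_n(\mathbf u)=n^{-1}\sum_i\mathbb 1(\widehat{\mathbf U}_i\le\mathbf u)$ be the empirical copula, and put
$$\varepsilon_n=\begin{cases}(\log n/n)^{1/3},&d=2,\\ n^{-1/(2d-1)},&d\ge3,\end{cases}\qquad\varepsilon_n'=\begin{cases}n^{-1/2}\log n,&d=2,\\ n^{-1/(2d-2)},&d\ge3.\end{cases}\tag{4}$$
Unless otherwise stated, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $d$.

### 3.1 Deterministic properties

**Proposition 1** *For every sample without ties,*
$$\|\widehat C^{[\widehat N]}-C_n\|_\infty\lesssim\varepsilon_n,\qquad\|\widehat C^{[\widehat N]}-C_n\|_2\lesssim\varepsilon'_n.$$

This requires neither a density nor independent observations.

### 3.2 Lower bounds

**Proposition 2** *There is $\kappa>0$, depending only on $d$, such that for all large $n$:*

*i) some copula with a bounded density, depending on $n$, satisfies* $\mathbb P(\|\widehat C^{[\widehat N]}-C\|_\infty\ge\kappa\varepsilon_n)\ge1/2$;

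*ii) some copula with a bounded density, depending on $n$, satisfies* $\mathbb P(\|\widehat C^{[\widehat N]}-C\|_2\ge\kappa\varepsilon'_n)\ge1/2$;

*iii) one copula not depending on $n$, with a piecewise polynomial density bounded away from zero, satisfies* $\mathbb P(\|\widehat C^{[\widehat N]}-C\|_\infty\ge\kappa n^{-1/(d+1)})\ge1/2$.

The bounds on the densities in i) and ii) grow with $n$. Part iii) shows that root-$n$ consistency already fails at one fixed copula with a bounded density.

**Corollary 1** *With suprema over all $d$-variate copulas, as $n\to\infty$,*
$$\sup_C\mathbb E\|\widehat C^{[\widehat N]}-C\|_\infty\asymp\varepsilon_n,\qquad\sup_C\mathbb E\|\widehat C^{[\widehat N]}-C\|_2^2\asymp(\varepsilon_n')^2.$$

A better selector for the density would not improve the Kolmogorov rate.

**Proposition 3** *Fix $\Theta\ge1$. There is $\kappa>0$, depending on $d$ and $\Theta$, such that the following holds for large $n$ under the copula of Proposition 2 i). With probability at least $1/2$, every $N\in\mathbb N$ with*
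$$\|\widehat c^{[N]}-c\|_2^2\le\Theta\inf_{N'\in\mathbb N}\|\widehat c^{[N']}-c\|_2^2$$
*satisfies $\|\widehat C^{[N]}-C\|_\infty\ge\kappa\varepsilon_n$. The same holds under the copula of Proposition 2 iii), with $n^{-1/(d+1)}$ in place of $\varepsilon_n$.*

**Remark 2** The loss disappears if the degree is chosen for $C$ itself. By (19), there is a constant $k$ such that $\|\widehat C^{[N]}-C_n\|_\infty\le k/\sqrt n$ whenever $N\ge\sqrt n\log n$. Taking the smallest $N\ge\widehat N$ that satisfies this inequality restores the rates of the empirical copula. A constraint of this kind appears in Giné and Nickl (2010, Remark 1).

## 4 Some properties of the estimator with separate degrees

### 4.1 Two-dimensional case

**Proposition 4** *Let $d=2$. There are constants $B<\infty$ and $\kappa>0$ such that, for all large $n$, some copula with density at most $B$, depending on $n$, satisfies*
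$$\mathbb P(\|\widehat C^{[\widehat{\mathbf N}]}-C\|_2\ge\kappa)\ge1/2.$$

### 4.2 Higher-dimensional case

Fix $b\in(0,1/2)$, let $J=[1/3,2/3)$, and write $\{\cdot\}$ for the fractional part. Define a bivariate copula density by
$$h(u,v)=b\,\{3(v-u)\}^{b-1}\ \text{ on }J^2,\qquad h(u,v)=1\ \text{ elsewhere}.$$
Let $f$ be any bounded bivariate copula density whose copula, for some value of its second argument, is not a polynomial in the first. Frank's copula is an example. Then
$$c(\mathbf u)=f(u_1,u_2)\,h(u_2,u_3)\tag{5}$$
is a copula density on $I^d$ for every $d\ge3$. It lies in $\mathbb L^p$ for all $p<1/(1-b)$, but not in $\mathbb L^2$.

**Proposition 5** *Let $d\ge3$ and let $c$ be given by (5). Then the first component of $\widehat{\mathbf N}$ is bounded in probability. Consequently, for every $\alpha>0$ there is $\kappa>0$ with*
$$\liminf_{n\to\infty}\mathbb P(\|\widehat C^{[\widehat{\mathbf N}]}-C\|_2\ge\kappa)\ge1-\alpha.$$

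The coordinate that is oversmoothed takes no part in the singularity. Propositions 4 and 5 give at once the last row of the table.

**Corollary 2** *For every $d\ge2$, $\ \liminf_n\sup_C\mathbb E\|\widehat C^{[\widehat{\mathbf N}]}-C\|_2>0$.*

## 5 Conclusion

With a common degree, the cross-validated Legendre copula estimator is consistent uniformly over all copulas, at exactly the rates (4). Separate degrees destroy this guarantee. These are worst-case statements, and they are compatible with the good simulation results of NBP for standard families. We have not settled whether separate degrees give a consistent estimator at each fixed copula when $d=2$, or at each fixed square-integrable density when $d\ge3$.

## APPENDIX: Proofs

Let $\mathbf U_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$, and let $\widehat\mu$ be the empirical measure of the $\widehat{\mathbf U}_i$. A univariate function or kernel evaluated at vectors denotes the product over coordinates. Put $K_N(u,v)=\sum_{m\le N}Q_m(u)Q_m(v)$, and let $\Pi_{\mathbf N}$ be the projection with kernel $K_{\mathbf N}$. Then
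$$T(\mathbf N)=\|\Pi_{\mathbf N}\widehat\mu\|_2^2,\qquad D(\mathbf N)=n^{-2}\sum_iK_{\mathbf N}(\widehat{\mathbf U}_i,\widehat{\mathbf U}_i).$$

We write $\nu=N+1$, $\nu_j=N_j+1$, and
$$\varphi(u)=\sqrt{u(1-u)},\qquad\theta(u)=2\arcsin\sqrt u,\qquad\Delta(u,v)=|\theta(u)-\theta(v)|,$$
$$w_N(u)=\frac{\nu}{\varphi(u)+1/\nu},\qquad\Phi_N(u,v)=\frac{\sqrt{w_N(u)w_N(v)}}{(1+\nu\Delta(u,v))^5},\qquad\psi(w,t)=\frac w{(1+wt)^2}.$$
We have $|\varphi(u)-\varphi(v)|\le\Delta/2$ and $|u-v|\le\Delta(\varphi(u)+\Delta)$. Hence $w_N(v)\le w_N(u)(1+\nu\Delta)$ and $1+w_N(u)|u-v|\le(1+\nu\Delta)^2$. It follows that
$$\Phi_N(u,v)\le\psi(w_N(u),|u-v|),\qquad\Phi_N(u',v)\le(1+\nu\Delta(u,u'))^6\,\Phi_N(u,v).\tag{6}$$
Note that $\int_{\mathbb R}\psi(w,|t|)\,dt=2$. Finally, set
$$\Omega(\mathbf N)=n^{-2}\sum_{i\ne k}\Phi_{\mathbf N}(\widehat{\mathbf U}_i,\widehat{\mathbf U}_k).$$
Call $\mathbf N$ *dyadic* if each $\nu_j$ is a power of two. Rounding $\mathbf N$ up to a dyadic vector changes $\Phi_{\mathbf N}$ and $\Omega(\mathbf N)$ by bounded factors.

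We start with five lemmas.

**Lemma 1** *We have $K_N(u,u)\asymp w_N(u)$ and, for $m\ge1$,*
$$Q_m^2\lesssim w_m/m,\qquad|Q_m'|\lesssim m\varphi^{-3/2},\qquad|q_m|\lesssim\varphi^{1/2}/m,\tag{7}$$
$$q_m=\frac1{2\sqrt{2m+1}}\Big(\frac{Q_{m+1}}{\sqrt{2m+3}}-\frac{Q_{m-1}}{\sqrt{2m-1}}\Big).\tag{8}$$
*There is $\tau\in(0,1)$, depending on $d$, such that*
$$K_{\mathbf N'}(\mathbf u,\mathbf u)\le\tfrac54K_{\mathbf N}(\mathbf u,\mathbf u)\quad\text{if }\mathbf N'\le(1+\tau)\mathbf N.\tag{9}$$
*Fix a smooth $\eta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ beyond $1+\tau$. Put $L_0=1$ and $L_N(u,v)=\sum_m\eta(m/N)Q_m(u)Q_m(v)$. Then, for $k,l\in\{0,1\}$,*
$$|\partial^k_{\theta(u)}\partial^l_{\theta(v)}L_N(u,v)|\lesssim\nu^{k+l}\Phi_N(u,v).$$

*Proof.* The first two bounds in (7) are Theorem 7.32.2 of Szegő (1975) for the Jacobi parameters $(0,0)$ and $(1,1)$. The third follows from Legendre's equation, $q_m=-\varphi^2Q_m'/(m(m+1))$. Formula (8) is classical.

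The bound $K_N(u,u)\lesssim w_N(u)$ follows from (7). The reverse bound follows from Proposition 2.4 of Kyriazis et al. (2008), which gives $\sum_{m=N}^{2N}Q_m^2\gtrsim w_N$. In each coordinate, (9) adds at most $\tau N$ terms of size $\lesssim w_N/N$, so it holds for small $\tau$.

The estimate $|L_N|\lesssim\Phi_N$ is inequality (1.10) of Kyriazis et al. (2008) with $\alpha=\beta=0$ and $\sigma=5$. For $N\ge1$, $L_N$ is a trigonometric polynomial of degree at most $2N$ in each angle. It is therefore unchanged by convolution with $Ng(N\cdot)$, where $g$ is a Schwartz function whose Fourier transform is $1$ on $[-2,2]$. Differentiating $g$ and using the second part of (6) gives the derivative bounds. ∎

Now $T(\mathbf N)\le n^{-2}\sum_{i,k}L_{\mathbf N}(\widehat{\mathbf U}_i,\widehat{\mathbf U}_k)$, and by (9) the diagonal terms contribute at most $\frac54D(\mathbf N)$. Since $2n/(n+1)\ge7/4$, there is a constant $k_0$ with
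$$\Gamma(\mathbf N)\ge\tfrac12D(\mathbf N)-k_0\,\Omega(\mathbf N),\qquad D(\mathbf N)\gtrsim\nu_1\cdots\nu_d/n.\tag{10}$$
Distinct normalised ranks differ by at least $1/n$, so $\Omega\le n^d$ by (6). Thus $\Gamma$ tends to infinity with $\max_jN_j$, and its minimisers exist.

The next lemma concerns
$$G_N(u,v)=\sum_{m\le N}q_m(u)Q_m(v),\qquad e_N(u,v)=\mathbb 1(v\le u)-G_N(u,v).$$
Estimates like (11) are classical (see Bojanić and Vuilleumier, 1981). We prove the form that we need, which is uniform up to the boundary.

**Lemma 2** *For $N\ge1$, the total variation of $e_N(u,\cdot)$ is $\lesssim N$, and*
$$|e_N(u,v)|\lesssim\big(1+N\min(v,1-v,|u-v|)\big)^{-1}.\tag{11}$$
*For $1\le H\le N$, the de la Vallée Poussin mean $\bar e=H^{-1}\sum_{k=N}^{N+H-1}e_k$ satisfies*
$$\int_I|\bar e(u,v)|\,dv\lesssim N^{-1}\log(2N/H).$$

*Proof.* By (7), $Q_m$ has total variation $\lesssim m$ and $|q_m|\lesssim1/m$. This gives the first claim.

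We next show that $G_N$ is bounded. By (6), $\int_0^uL_N(x,v)\,dx$ is bounded. It differs from $G_N(u,v)$ by at most $N$ terms, each $\lesssim N^{-1}(\varphi(u)/\varphi(v))^{1/2}$. This settles the case $\varphi(u)\le\varphi(v)$. With $P_m=Q_m/\sqrt{2m+1}$, formula (8) gives by telescoping
$$G_N(u,v)+G_N(v,u)=1+\tfrac12\big(P_{N+1}(u)P_N(v)+P_N(u)P_{N+1}(v)\big).$$
Since $|P_m|\le1$, the other case follows.

Put $\bar q_m(u)=\int_0^uq_m$. By (7) and (8), $|\bar q_m|\lesssim\varphi^{1/2}/m^2$ for $m\ge2$. The function $v\mapsto(v-u)\mathbb 1(v\le u)$ has Legendre coefficients $-\bar q_m(u)$. The recurrence $(v-\frac12)Q_m=\alpha_{m+1}Q_{m+1}+\alpha_mQ_{m-1}$, where $0\le\alpha_m\le\frac12$, therefore yields
$$(v-u)e_N(u,v)=\alpha_{N+1}\big(q_{N+1}(u)Q_N(v)-q_N(u)Q_{N+1}(v)\big)-\sum_{m>N}\bar q_m(u)Q_m(v).\tag{12}$$
Both sides are continuous in $v$. The right side is $\lesssim N^{-1}(\varphi(u)/\varphi(v))^{1/2}$, and $\varphi(u)^2\le\varphi(v)^2+|u-v|$. Hence
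$$|e_N(u,v)|\lesssim N^{-1}\big(|u-v|^{-1}+\varphi(v)^{-2}\big).$$
Together with boundedness, this proves (11).

By (11), the integral of $|\bar e|$ over $|v-u|\le1/H$ is $\lesssim N^{-1}\log(2N/H)$. Averaging (12) produces $H+1$ coefficients of size $\lesssim1/(HN)$, plus coefficients $\lesssim m^{-2}$ for $m>N$. So $\|(\cdot-u)\bar e(u,\cdot)\|_2\lesssim H^{-1/2}/N$. By Cauchy–Schwarz, the integral over $|v-u|>1/H$ is $\lesssim1/N$. ∎

To control the ranks, define
$$\delta_i=\max_j\Delta(\widehat U_{ij},U_{ij}),\qquad Y_i=1+\sqrt n\,\delta_i+\max_j\max_{k\ne i}\frac{|U_{ij}-U_{kj}|}{|\widehat U_{ij}-\widehat U_{kj}|}.$$
With $\omega_N=\min(w_N,n)$, put
$$\Psi_N(u,v)=\min_{x\in\{u,v\}}\psi(\omega_N(x),|u-v|),\qquad S_i(\mathbf N)=\frac1n\sum_{k\ne i}\Psi_{\mathbf N}(\mathbf U_i,\mathbf U_k).$$
Let $\mathcal M$ be the composition of the $d$ one-dimensional Hardy–Littlewood maximal operators. It is bounded on $\mathbb L^2$, and $\int\Psi_{\mathbf N}(\mathbf x,\mathbf y)c(\mathbf y)\,d\mathbf y\le2^d\mathcal Mc(\mathbf x)$.

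**Lemma 3** *For each $p\ge1$, $\mathbb E(Y_1^p\mid\mathbf U_1,\mathbf U_2)$ is bounded by a constant depending only on $p$ and $d$. For every $\mathbf N$ and every copula density $c$,*
$$\Omega(\mathbf N)\le\frac2n\sum_iY_i^{3d}S_i(\mathbf N),\qquad\mathbb E\,\Omega(\mathbf N)\lesssim\iint\Psi_{\mathbf N}(\mathbf x,\mathbf y)c(\mathbf x)c(\mathbf y)\,d\mathbf x\,d\mathbf y\lesssim\|c\|_2^2.\tag{13}$$

*Proof.* Condition on $\mathbf U_1,\mathbf U_2$, and write $u=U_{1j}$. The rank $R_{1j}$ is within $2$ of a binomial $(n-2,u)$ variable. So $R_{1j}-nu$ has $p$-norm $O(1+\sqrt{nu(1-u)})$. We also have
$$\Delta(u,v)\lesssim|\sqrt u-\sqrt v|+|\sqrt{1-u}-\sqrt{1-v}|,\qquad|\sqrt x-\sqrt y|\le\min\big(|x-y|^{1/2},|x-y|/\sqrt y\big).$$
Hence $\sqrt n\,\delta_1$ has bounded moments.

Suppose that the value $l$ ranks above or below $u$ lies at distance more than $tl/n$ from $u$. Then the interval of length $tl/n$ on that side of $u$ lies in $I$ and contains fewer than $l$ of the remaining $n-2$ values. For $t\ge4$, Chernoff's bound gives probability at most $e^{-tl/16}$. Summing over $l$, $j$ and the two sides proves the moment claim.

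Next, $1/\omega_N\ge1/(\nu\sqrt n)$ and $|1/\omega_N(u)-1/\omega_N(v)|\le\Delta(u,v)/\nu$. So $\omega_N(\widehat U_{ij})$ and $\omega_N(U_{ij})$ agree up to a factor $Y_i$. For $t\ge1/n$, $\psi(\cdot,t)$ decreases on $[n,\infty)$. We may therefore replace $w_N$ by $\omega_N$ in the first part of (6) when its arguments are distinct normalised ranks.

Changing $w$ by a factor $Y$ changes $\psi(w,t)$ by a factor at most $Y$. Dividing $t$ by $Y$ multiplies it by at most $Y^2$. Therefore
$$\Phi_{\mathbf N}(\widehat{\mathbf U}_i,\widehat{\mathbf U}_k)\le\max(Y_i,Y_k)^{3d}\,\Psi_{\mathbf N}(\mathbf U_i,\mathbf U_k),$$
and (13) follows. ∎

We now build the density that inflates the penalty. For $k\ge1$ let
$$g_k(u)=\frac{\sin^2(2^{k-1}\theta(u))}{4^ku},\qquad\chi_k(u)=\tfrac16\,4^ku\,g_k(u)^3.$$
The function $g_k$ is a polynomial of degree $2^k-1$. It satisfies $0\le g_k\le\min(1,1/(4^ku))$, and $g_k\ge4/\pi^2$ on $[0,4^{-k}]$. Hence $\sum_k\chi_k\le1/2$, and
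$$\chi_k\gtrsim1\text{ on }[4^{-k-1},4^{-k}],\qquad\pi_k:=\int\chi_k\asymp4^{-k},\qquad\int\chi_k/\varphi\lesssim2^{-k}.$$
Given $\ell\ge1$, put $\chi_0=1-\sum_{k=1}^\ell\chi_k$, $\pi_0=\int\chi_0$, and
$$s(\mathbf u)=\sum_{k=0}^\ell\pi_k^{1-d}\prod_j\chi_k(u_j),\qquad M=2^\ell,\qquad\Lambda=\sum_{k=1}^\ell2^{k(d-2)}.$$
Then $s$ is a copula density, of the partition-of-unity type of Pfeifer et al. (2016). Its degree in each variable is at most $3M$.

**Lemma 4** *There are $a\in(0,1/2)$, $A_0$ and $n_0$, depending only on $d$, with the following property. Put $p(N)=a\Lambda N^d/n$. Let $n\ge n_0$, $\ell\ge a^{-2}$ and $M\le n^{1/3}$, and let $A\ge A_0$ and $M'\ge3M$ be integers. Let $f\le2$ be a copula density on $I^d$ with*
$$\|(\Pi_N-\Pi_{M'})f\|_2^2\le a\,p(N)\quad\text{for all }N\ge AM'.\tag{14}$$
*If $c=as+(1-a)f$, then $\mathbb P(\widehat N<AM')\ge3/4$.*

*Proof.* The hidden constants in this proof do not depend on $a$ or $A$. For $k\le k'$ we have $\int\chi_k\chi_{k'}\le\pi_{k'}$, so
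$$\|s\|_2^2\lesssim\sum_{k\le k'\le\ell}4^{k(d-1)-k'}\lesssim\Lambda M^{d-2}.$$
Since $\Lambda\ge\max(a^{-2},M^{d-2})$ and $w_N\le\nu/\varphi$, we obtain, for $N\ge1$,
$$\|c\|_2^2\lesssim a^2\Lambda M^{d-2},\qquad\|c\|_\infty\lesssim\Lambda M^d,\qquad\mathbb E\,w_N(\mathbf U_1)\lesssim n\,p(N).\tag{15}$$

*Step 1: the penalty.* By Chebyshev's inequality, outside an event of probability $\lesssim M^2/(an)$, two facts hold for all $1\le k\le\ell$:

- the cube $[4^{-k-1},4^{-k})^d$ contains $\gtrsim an4^{-k}$ of the $\mathbf U_i$;
- in each coordinate, at most $2n4^{-k}$ values lie below $4^{-k}$.

For a point in this cube and $N\ge M$, we then have $w_N(\widehat{\mathbf U}_i)\gtrsim(N2^k)^d$. Summing over $k$ gives $D(N)\gtrsim p(N)$ for all $N\ge M$.

*Step 2: large degrees.* Let $N_*=(\sqrt a\,nM^{d-2})^{1/d}$. For small $a$ and large $n$ we have $M\le N_*\le\sqrt n/6$. If $\Gamma(N)\le0$ for some $N\ge N_*$, then (10) and Step 1 give $\Omega(N')\gtrsim p(N')$ for some dyadic $N'\ge N_*$. By (13), (15) and Markov's inequality, this has probability $\lesssim\|c\|_2^2/p(N_*)\lesssim\sqrt a$. Otherwise $\widehat N<N_*$, because $\Gamma(0)<0$.

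*Step 3: the effect of ranking.* For $M\le N\le2N_*$ put $\xi_i=K_N(\widehat{\mathbf U}_i,\cdot)-K_N(\mathbf U_i,\cdot)$. Every signed measure $\sigma$ satisfies $\|\Pi_N\sigma\|_2^2\le\iint L_N\,d\sigma\,d\sigma$. Integrate the mixed derivative of $L_N$ along the segments, in angular coordinates, from $\mathbf U_i$ to $\widehat{\mathbf U}_i$ and from $\mathbf U_k$ to $\widehat{\mathbf U}_k$. Lemma 1 and (6) give
$$\Big\|\frac1n\sum_i\xi_i\Big\|_2^2+\frac1{n^2}\sum_i\|\xi_i\|_2^2\lesssim\frac{N^2}{n^3}\sum_{i,k}(Y_iY_k)^{6d+1}\Phi_N(\mathbf U_i,\mathbf U_k)\lesssim\frac{N^2}nW,$$
where
$$W=\frac1n\sum_iY_i^{12d+2}\max_{N'}\Big(\frac{w_{N'}(\mathbf U_i)}n+S_i(N')\Big).$$
The maximum is over dyadic $N'$ with $N'+1\le6N_*$. For these degrees $\Phi_{N'}\le\Psi_{N'}$.

Given $\mathbf U_i=\mathbf x$, the variable $S_i(N')$ has mean $\lesssim\mathcal Mc(\mathbf x)$ and variance $\lesssim w_{N'}(\mathbf x)\mathcal Mc(\mathbf x)/n$. The weights $w_{N'}(\mathbf x)$ grow at least geometrically along dyadic $N'$. So the maximum has conditional 2-norm $\lesssim\mathcal Mc(\mathbf x)+\max_{N'}w_{N'}(\mathbf x)/n$. By Cauchy–Schwarz, Lemma 3 and (15),
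$$\mathbb EW\lesssim\|c\|_2^2+p(N_*)\lesssim a^{3/2}\Lambda M^{d-2}.$$
Outside an event of probability $\lesssim a^{1/4}$, we thus have $W\le a^{5/4}\Lambda M^{d-2}$. Then, simultaneously for $M\le N\le2N_*$,
$$\Big\|\frac1n\sum_i\xi_i\Big\|_2^2+\frac1{n^2}\sum_i\|\xi_i\|_2^2\lesssim a^{1/4}p(N).\tag{16}$$

*Step 4: intermediate degrees.* Put $\zeta_i=K_N(\mathbf U_i,\cdot)-\Pi_Nc$ and $Z_N=n^{-2}\sum_{i\ne k}\langle\zeta_i,\zeta_k\rangle$. This is a degenerate $U$-statistic, so by (15)
$$\mathbb EZ_N^2\le\frac2{n^2}\mathbb EK_N(\mathbf U_1,\mathbf U_2)^2\le\frac{2\|c\|_\infty}{n^2}\mathbb EK_N(\mathbf U_1,\mathbf U_1)\lesssim\frac1a\Big(\frac MN\Big)^dp(N)^2.$$
Consider the grid obtained from $AM'$ by iterating $N\mapsto\lfloor(1+\tau)N\rfloor$. It grows geometrically if $A\ge2/\tau$. Outside an event of probability $\lesssim a^{-3}A^{-d}$, we have $|Z_N|\le ap(N)$ on the whole grid.

Now use the identities
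$$\Pi_N(\widehat\mu-c)=\frac1n\sum_i(\zeta_i+\xi_i),\qquad\Big\|\frac1n\sum_i\zeta_i\Big\|_2^2=\frac1{n^2}\sum_i\|\zeta_i\|_2^2+Z_N,$$
$$D(N)=\frac1{n^2}\sum_i\|\zeta_i+\xi_i+\Pi_Nc\|_2^2.$$
With (16) and $\|c\|_2^2/n\lesssim ap(N)$, they give, at grid points $N\le2N_*$,
$$\big|\,\|\Pi_N(\widehat\mu-c)\|_2-D(N)^{1/2}\big|\lesssim a^{1/8}p(N)^{1/2}.\tag{17}$$
Since $(\Pi_N-\Pi_{M'})s=0$, (14), (17) and Step 1 show that, for small $a$,
$$T(N)-T(M')=\|(\Pi_N-\Pi_{M'})\widehat\mu\|_2^2\le\tfrac54D(N)$$
at these points.

For any $N$ with $AM'\le N\le N_*$, pass to the next grid point and use (9). This gives $T(N)-T(M')\le\frac{25}{16}D(N)$. Also $D(M')\lesssim A^{-d}D(N)$, because $w_{M'}\le2w_N/A$ in each coordinate. So for large $A$,
$$\Gamma(N)-\Gamma(M')\ge\big(\tfrac74-\tfrac{25}{16}\big)D(N)-2D(M')>0.$$
Choosing $a$, then $A_0$ and $n_0$, makes the exceptional probabilities sum to at most $1/4$. ∎

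**Lemma 5** *Let $j\ne k$ and $N_j,N_k\ge8$. Divide $I^2$ into $N_j\times N_k$ equal rectangles, and let $\mathcal B$ be a union of some of them, with area $|\mathcal B|$. Suppose $\pi_{\mathcal B}=\mathbb P((U_{1j},U_{1k})\in\mathcal B)>0$. Then $T(\mathbf N)\gtrsim\pi_{\mathcal B}^2/|\mathcal B|$ outside an event of probability $\lesssim(N_j+N_k)/n+1/(n\pi_{\mathcal B})$.*

*Proof.* On an axis divided into $N$ intervals, call an interval regular if it contains between $n/(2N)$ and $2n/N$ sample values. Given $\mathbf U_i$, its interval is irregular with probability $\lesssim N/n$. By the inequalities of Chebyshev and Markov, outside the stated event at least $n\pi_{\mathcal B}/2$ points lie in rectangles of $\mathcal B$ with two regular sides.

Mark each regular interval by its largest normalised rank. The marks are $1/(2N)$-separated, and all normalised ranks from an interval are within $2/N$ of its mark. For an odd $l\in[N/4,N/2]$ put
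$$\Upsilon_N(t)=\Big(\frac{\sin(l\arcsin t)}{lt}\Big)^2.$$
This is a polynomial of degree at most $N$. It is $\lesssim(1+N|t|)^{-2}$ on $[-1,1]$, and at least $4/\pi^2$ for $|t|\le2/N$.

Let $g(\mathbf u)=\sum\Upsilon_{N_j}(u_j-x)\Upsilon_{N_k}(u_k-y)$, summed over the marks $(x,y)$ of the rectangles of $\mathcal B$ with regular sides. Then $0\le g\lesssim1$ and $\int g\lesssim|\mathcal B|$. Hence
$$\pi_{\mathcal B}\lesssim\int g\,d\widehat\mu\le\|g\|_2\,T(\mathbf N)^{1/2}\lesssim|\mathcal B|^{1/2}T(\mathbf N)^{1/2}.\qquad∎$$

### Proof of Proposition 1

Put $V(N)=N^2\log(2N)$ if $d=2$, and $V(N)=N^{2d-2}$ if $d\ge3$. Each coordinate of the $\widehat{\mathbf U}_i$ runs through $1/n,\dots,1$. By Hölder's inequality, for $1\le N\le4\sqrt n$,
$$D(N)\lesssim\frac1{n^2}\sum_{r=1}^nw_N(r/n)^d\lesssim\frac1n\Big(\int_Iw_N^d+\frac{N^{2d}}n\Big)\lesssim\frac{V(N)}n.$$
Since $\Gamma(\widehat N)\le\Gamma(N)$, we deduce
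$$\sum_{\mathbf m\le N,\ \mathbf m\not\le\widehat N}r_{\mathbf m}^2\lesssim\frac{V(N)}n,\qquad1\le N\le4\sqrt n.\tag{18}$$

Let $C_N^\circ(\mathbf u)=\sum_{\mathbf m\le N}r_{\mathbf m}q_{\mathbf m}(\mathbf u)=\int G_N(\mathbf u,\cdot)\,d\widehat\mu$. It differs from $\widehat C^{[N]}$ by at most
$$d\sup_u\Big|\frac1n\sum_rG_N(u,r/n)-u\Big|.$$
By the variation bound of Lemma 2 this is $\lesssim N/n$. By (11), $n^{-1}\sum_r|e_N(u,r/n)|\lesssim1/n+(\log n)/N$. This second estimate bounds both the difference above and, since $G_N$ is bounded, $\|C_N^\circ-C_n\|_\infty$. Hence
$$\|\widehat C^{[N]}-C_n\|_\infty\lesssim\frac1n+\frac{\log n}N.\tag{19}$$
This settles the case $\widehat N>\sqrt n$. Assume now $\widehat N\le\sqrt n$. It then suffices to bound $C^\circ_{\widehat N}-C_n$.

*Supremum norm.* For $1\le H\le N\le\sqrt n$, define $\bar C_{N,H}$ like $C_N^\circ$, with $G_N$ replaced in each coordinate by $H^{-1}\sum_{k=N}^{N+H-1}G_k$. By Lemma 2, comparing sums with integrals at a cost $\lesssim N/n\le1/N$,
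$$\|\bar C_{N,H}-C_n\|_\infty\lesssim N^{-1}\log(2N/H).\tag{20}$$
In $\bar C_{N,H}$ the term $r_{\mathbf m}q_{\mathbf m}$ has a weight in $[0,1]$. The weight is $1$ if $\mathbf m\le N$, and it is $0$ unless $\mathbf m\le N+H-1$. Since $\sum_mq_m(u)^2=u\le1$, (7) gives
$$\sum_{N<\max_jm_j\le N'}q_{\mathbf m}(\mathbf u)^2\lesssim\frac{N'-N}{(N+1)^2}.\tag{21}$$

Take $M=\lceil1/\varepsilon_n\rceil$, so that $V(M)/n\asymp1/M$. If $\widehat N\le M$, apply Cauchy–Schwarz on the shells $2^{k-1}<\max_jm_j\le2^k$. By (18) and (21),
$$\|C^\circ_{\widehat N}-\bar C_{M,M}\|_\infty\lesssim\sum_{1\le2^k\le4M}\Big(\frac{V(2^k)}{2^kn}\Big)^{1/2}\lesssim\frac1M,$$
and (20) concludes.

If $N=\widehat N=tM$ with $t>1$, take $H=\lceil Nt^{2-2d}\rceil$. Since $V(2N)/n\lesssim t^{2d-1}/M$, (18) and (21) give
$$\|C_N^\circ-\bar C_{N,H}\|_\infty^2\lesssim\frac{t^{2d-1}}M\cdot\frac{H-1}{N^2}\le\frac1{M^2}.$$
The right side of (20) is at most $\log(2t^{2d-2})/(tM)\lesssim1/M$.

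*$\mathbb L^2$ norm.* By (8), for any coefficients $\beta_{\mathbf m}$,
$$\Big\|\sum\beta_{\mathbf m}q_{\mathbf m}\Big\|_2^2\lesssim\sum\beta_{\mathbf m}^2\prod_j(1+m_j)^{-2}.\tag{22}$$
We claim that $\|C_N^\circ-C_n\|_2\lesssim1/N$ for $1\le N\le\sqrt n$. Expand $\prod_j(\mathbb 1(v_j\le u_j)-e_N(u_j,v_j))$ and integrate against $\widehat\mu$. A term with at least two factors $e_N$ is $\lesssim\sup_un^{-1}\sum_re_N(u,r/n)^2\lesssim1/N$, by (11).

A term with one such factor equals $\int e_N(u_j,v)g(v)\,dv+O(N/n)$. Here $g$ is a step function with values in $\{0,1\}$ that depends only on the other coordinates of $\mathbf u$. The integral is $\sum_{m>N}\langle g,Q_m\rangle q_m(u_j)$, whose norm in $\mathbb L^2(du_j)$ is $\lesssim1/N$ by (22). The claim follows.

Now take $M=\lfloor n^{1/(2d-2)}\rfloor$, so that $1/M\lesssim\varepsilon_n'$. The claim settles the case $\widehat N\ge M$. If $\widehat N<M$, apply it at $M$ and use (18) and (22):
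$$\|C^\circ_{\widehat N}-C^\circ_M\|_2^2\lesssim\sum_{1\le2^k\le2M}\frac{V(2^k)}{4^kn}\lesssim(\varepsilon'_n)^2.\qquad∎$$

### Proof of Proposition 2

We apply Lemma 4, noting that $p(M)\asymp V(M)/n$.

*Parts i) and iii).* Take
$$f=f_0:=1+\tfrac12\,\mathrm{sgn}(2u_1-1)\,\mathrm{sgn}(2u_2-1).$$
The nonconstant Legendre coefficients of the sign function are $-2q_m(1/2)=O(1/m)$. So $\|f_0-\Pi_{M'}f_0\|_2^2\lesssim1/M'$.

For i), choose $M=2^\ell\in(1/(2\varepsilon_n),1/\varepsilon_n]$ and $M'=3M$. For iii), choose $\ell=\lceil a^{-2}\rceil$ and $M'=\lceil n^{1/(d+1)}\rceil$. In both cases $p(M')\asymp1/M'$. Hence (14) holds for every sufficiently large constant $A$, and $\widehat N<AM'$ with probability at least $3/4$.

The function $u\mapsto C(u,\frac12,1,\dots,1)$ is a polynomial of degree at most $3M+1$, minus $\frac{1-a}4|u-\frac12|$. By Bernstein (1914), polynomials of degree $m\ge1$ are at uniform distance $\gtrsim1/m$ from $|x|$ on $[-1,1]$. Therefore
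$$\|\widehat C^{[N]}-C\|_\infty\gtrsim\frac1{AM'}\quad\text{for all }N<AM'.\tag{23}$$
This proves i) and iii).

*Part ii).* Take $M'=3M$ and
$$f(\mathbf u)=1+Q_1(u_2)\sum_{m\in\mathcal A}\beta_m\,m\,q_m(u_1),$$
where $\mathcal A$ is a set of powers of two, all at least $AM'$. The functions $mq_m$ are uniformly bounded and have mean zero. So $f$ is a copula density bounded by $2$ when $\sum|\beta_m|$ is small.

By (8), the Legendre coefficient of $C$ at the index $(m+2,2,0,\dots,0)$ has modulus $\asymp|\beta_m|/m$ for each $m\in\mathcal A$. That of $\widehat C^{[N]}$ vanishes if $N<AM'$. For such $N$,
$$\|\widehat C^{[N]}-C\|_2^2\gtrsim\sum_{m\in\mathcal A}\beta_m^2/m^2.$$

If $d\ge3$, take $M\asymp n^{1/(2d-2)}$, one $m\in[AM',2AM')$, and a small constant $\beta_m$. Then $p(N)\asymp(N/M)^d$, so (14) holds for a large constant $A$. The lower bound is of order $M^{-2}$.

If $d=2$, take $M\asymp n^{1/4}$, so that $\Lambda=\ell\asymp\log n$. Let $\mathcal A$ contain all powers of two in $[AM',n^{1/3}]$, and put $\beta_m=\beta m\sqrt{\ell/n}$. Then $\sum\beta_m\to0$. The left side of (14) is $\lesssim\beta^2N^2\ell/n$, so (14) holds for a small constant $\beta>0$. As $\mathcal A$ has $\asymp\log n$ elements, the lower bound is of order $(\log n)^2/n$. ∎

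### Proof of Corollary 1

Let $\widetilde C_n$ be the empirical distribution function of the $\mathbf U_i$. We have $|\widehat U_{ij}-U_{ij}|\le\|\widetilde C_n-C\|_\infty$, and $C$ is 1-Lipschitz in each variable. Hence $\|C_n-C\|_\infty\le(d+1)\|\widetilde C_n-C\|_\infty$.

Kiefer (1961) gives $\mathbb P(\sqrt n\|\widetilde C_n-C\|_\infty>t)\lesssim e^{-t^2}$, uniformly in $C$. So $\mathbb E\|C_n-C\|_\infty^2\lesssim1/n$, and Propositions 1 and 2 give the result. ∎

### Proof of Proposition 3

The copulas in question do not depend on $A$, and neither do the hidden constants below. For fixed $A$ and large $n$ we have $AM'\le N_*$. Work on the event of probability at least $3/4$ constructed in Lemma 4.

At $N=AM'$, (17) and Step 1 give $\sum_{\mathbf m\le N}(r_{\mathbf m}-\rho_{\mathbf m})^2\gtrsim p(N)$. If $\mathbf m$ has a single nonzero component $m$, then $\rho_{\mathbf m}=0$, and $|r_{\mathbf m}|\lesssim m/n$ by the variation bound on $Q_m$. These indices contribute $\lesssim N^3/n^2=o(p(N))$. By Parseval's identity,
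$$\|\widehat c^{[N]}-c\|_2^2\ge\sum_{\mathbf m\le AM'}(\widehat\rho_{\mathbf m}-\rho_{\mathbf m})^2\gtrsim A^dp(M')\quad\text{for all }N\ge AM'.$$

On the other hand,
$$\|\widehat c^{[M']}-c\|_2^2\le\|\Pi_{M'}(\widehat\mu-c)\|_2^2+\|f_0-\Pi_{M'}f_0\|_2^2.$$
At degree $M'$, (15) gives $\mathbb E\|n^{-1}\sum_i\zeta_i\|_2^2\lesssim p(M')$. By (16) and Markov's inequality, the right side above is $\lesssim p(M')$ outside a further event of probability $1/4$.

For $A$ large in terms of $\Theta$, every degree in the statement is therefore below $AM'$, and (23) applies. ∎

### Proof of Proposition 4

Let $B$ be a large integer, on which the hidden constants do not depend, and let $\lambda=\lfloor n/B^3\rfloor$. Define a copula density by $h_n=1$ outside $J^2$ and
$$h_n(u,v)=B\,\mathbb 1\big(\lfloor3Bu\rfloor\equiv\lfloor3B\lambda v\rfloor\bmod B\big)\quad\text{on }J^2.$$
Take $c=(f_0+h_n)/2$. Then $c\le B$ and $c\le2+h_n\mathbb 1_{J^2}$.

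Apply Lemma 5 with $\mathbf N=(3B,3B\lambda)$ and $\mathcal B=\{h_n=B\}$. Here $|\mathcal B|=1/(9B)$ and $\pi_{\mathcal B}\ge1/18$. So $T(\mathbf N)\gtrsim B$ with probability $1-O(B^{-2})-o(1)$. Moreover
$$D(\mathbf N)\lesssim\frac{B^2}{n^2}\sum_rw_{3B\lambda}(r/n)\lesssim\frac{B^3\lambda}n\le1.$$
For large $B$ it follows that $-\min\Gamma\gtrsim B$. By (10), the dyadic rounding of $\widehat{\mathbf N}$ then satisfies
$$\Omega(\mathbf N)\ge\kappa_0(B+z),\qquad z=\nu_1\nu_2/n,\tag{24}$$
with an absolute constant $\kappa_0>0$. We bound the probability that (24) holds at some dyadic vector with $\nu_1\ge B^5$.

*Case 1: $\nu_2>\lambda$.* By (13), $\mathbb E\Omega\lesssim B$. Markov's inequality, summed over these vectors, gives probability $\lesssim Bn/(B^5\lambda)\lesssim1/B$.

In the remaining cases $\nu_2\le\lambda$. For $v\in J$,
$$\Psi_N(u,v)\lesssim\psi(\min(\nu,n),|u-v|).\tag{25}$$
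On $J^2$, $h_n$ is periodic in its second variable, with period $1/(3\lambda)$ and mean one. Hence $\int_J\psi(w,|x-v|)h_n(u,v)\,dv\lesssim1+w/\lambda$ for $u\in J$. It follows that $\int\Psi_{\mathbf N}(\mathbf x,\mathbf y)c(\mathbf y)\,d\mathbf y\lesssim1$ for all $\mathbf x$. Consequently
$$\mathbb E\,\Omega(\mathbf N)\lesssim1,\qquad\mathbb ES_1(\mathbf N)^2\lesssim1+\frac1n\int w_{\mathbf N}\,c\lesssim1+z.$$

*Case 2: $\nu_2\le\lambda$ and $z>(\log n)^2$.* There are $O(\log n)$ values of $\nu_2$. Markov's inequality gives total probability $\lesssim\sum1/z\lesssim1/\log n$.

*Case 3: $\nu_2\le\lambda$ and $z\le(\log n)^2$.* There are $O((\log n)^2)$ such vectors. Put $\sigma=n^{1/8}$ and $\Xi=n^{-1}\sum_i\min(S_i,\sigma)^2$.

Replace $\mathbf U_k$ by an independent copy, and let $S_k'$ be the new value of $S_k$. Since $\Psi$ is symmetric, $\Xi$ changes by at most $(\sigma^2+2\sigma(S_k+S_k'))/n$. The Efron–Stein inequality gives $\mathrm{Var}\,\Xi\lesssim n^{-1/2}$. By Hölder's inequality and Lemma 3,
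$$\mathbb E\big[Y_1^6S_1\mathbb 1(S_1>\sigma)\big]\le\sigma^{-1/2}\,\mathbb E\big[Y_1^6S_1^{3/2}\big]\lesssim n^{-1/16}(\log n)^2.$$
So with probability tending to one, all vectors in this case satisfy $\Xi\lesssim1+z$ and $n^{-1}\sum_iY_i^6S_i\mathbb 1(S_i>\sigma)\le1$.

Also $n^{-1}\sum_iY_i^{12}\le\sqrt B$ with probability $1-O(B^{-1/2})$. On these events, (13) and Cauchy–Schwarz give
$$\Omega(\mathbf N)\lesssim B^{1/4}(1+z)^{1/2}\le B^{-1/4}(B+z),$$
which contradicts (24) for large $B$.

Fixing $B$ large, we obtain $\mathbb P(\widehat N_1<B^5)\ge1/2$ for large $n$. On this event $\widehat C^{[\widehat{\mathbf N}]}$ lies in the closed subspace of $\mathbb L^2(I^2)$ of functions that are polynomials of degree at most $B^5$ in $u_1$. As $n\to\infty$, $C$ converges uniformly to the copula with density $(f_0+1)/2$. That copula is not in the subspace, and the result follows. ∎

### Proof of Proposition 5

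Here the constants may also depend on $b$ and $f$. Put
$$\gamma=1-2b,\qquad M_n=n^{1/(1+2b)},\qquad t_n=M_n^\gamma=M_n^2/n.$$

*The minimum of $\Gamma$.* Take $\mathbf N=(0,N,N,0,\dots,0)$ with $N=3\lceil\beta M_n\rceil$, for a small constant $\beta>0$. Let $\mathcal B$ be the union of the diagonal squares of side $1/N$ in $J^2$. Then $|\mathcal B|\asymp1/N$ and $\pi_{\mathcal B}\gtrsim N^{-b}$. By Lemma 5, $T(\mathbf N)\gtrsim\beta^\gamma t_n$ with probability tending to one.

If $R_{1j}<n$, then $\varphi(\widehat U_{1j})\gtrsim n^{-1/2}$, and so $\varphi(U_{1j})\lesssim Y_1\varphi(\widehat U_{1j})$. Hence
$$w_N(\widehat U_{1j})\lesssim NY_1/\varphi(U_{1j})+N^2\,\mathbb 1(R_{1j}=n).$$
Given $\mathbf U_1=\mathbf x$, this has 2-norm $\lesssim N/\varphi(x_j)+N^2x_j^{(n-1)/2}$. The last function has integral $\lesssim N$ over $I$, and is $\lesssim N$ on $J$. Since $h\le1+h\mathbb 1_{J^2}$, Cauchy–Schwarz gives $\mathbb ED(\mathbf N)\lesssim N^2/n\lesssim\beta^2t_n$.

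Choose $\beta$ small in terms of $\alpha$. Then there is $\kappa_1>0$ such that $\min\Gamma\le-\kappa_1t_n$ with probability at least $1-\alpha/2$, for large $n$.

*A bound for all degrees.* We claim that, for every $\mathbf N$,
$$\mathbb E\,\Omega(\mathbf N)\lesssim\min(\nu_2,\nu_3)^\gamma.\tag{26}$$
Insert $c\lesssim1+(h\mathbb 1_{J^2})(u_2,u_3)$ in the double integral of (13). The terms containing a constant factor are bounded, because $\Psi_{\mathbf N}$ has integral at most $2^d$ in either argument.

In the remaining term, integrate out the coordinates other than the second and third. Suppose that $\nu=\nu_3\le\nu_2$; the other case is identical. Fix $x_2,y_2\in J$. Split each of $h(x_2,\cdot)\mathbb 1_J$ and $h(y_2,\cdot)\mathbb 1_J$ according to whether the fractional part is at most $1/\nu$. One piece has $\mathbb L^1$ norm $\lesssim\nu^{-b}$, and the other has $\mathbb L^2$ norm $\lesssim\nu^{1/2-b}$.

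The convolution kernel in (25) has $\mathbb L^1$, $\mathbb L^2$ and $\mathbb L^\infty$ norms $\lesssim1$, $\nu^{1/2}$ and $\nu$ respectively. By Young's inequality, the integral over $x_3,y_3$ is $\lesssim\nu^{1-2b}$. Integrating over $x_2,y_2$ proves (26).

*Tightness.* Suppose that $\min\Gamma\le-\kappa_1t_n$ and $\widehat N_1\ge A$. By (10), some dyadic vector with $\nu_1\ge A$ has $\Omega(\mathbf N)\ge\kappa_2(t_n+\nu_1\cdots\nu_d/n)$, where $\kappa_2>0$ depends on $\alpha$. Put $y=\nu_1\nu_4\cdots\nu_d$ and $x_j=\nu_j\sqrt y/M_n$. By (26) and Markov's inequality, this event has probability
$$\lesssim\frac1{\kappa_2}\sum_{\substack{\mathbf N\text{ dyadic}\\ \nu_1\ge A}}\frac{\min(\nu_2,\nu_3)^\gamma}{t_n+\nu_1\cdots\nu_d/n}=\frac1{\kappa_2}\sum_{\substack{\mathbf N\text{ dyadic}\\ \nu_1\ge A}}y^{-\gamma/2}\,\frac{\min(x_2,x_3)^\gamma}{1+x_2x_3}.$$

For fixed $y$, the variables $x_2,x_3$ run through geometric sequences of ratio two. If the smaller one is $x$, the sum over the larger is $\lesssim x^\gamma\log(2/x)$ for $x\le1$, and $\lesssim x^{\gamma-2}$ for $x>1$. So the sum over $x_2,x_3$ is bounded. The sum of $y^{-\gamma/2}$ over the other degrees is $\lesssim A^{-\gamma/2}$. For large $A$ we conclude that $\liminf_n\mathbb P(\widehat N_1<A)\ge1-\alpha$.

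On this event $\widehat C^{[\widehat{\mathbf N}]}$ is a polynomial of degree at most $A$ in $u_1$. Such functions form a closed subspace of $\mathbb L^2(I^d)$. If the continuous function $C$ belonged to it, then $C(\cdot,v,1,\dots,1)$ would be a polynomial for every $v$, contrary to the choice of $f$. So $C$ is at a positive distance $\kappa$ from this subspace. ∎
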